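# A CUBIC INEQUALITY FOR END RANDOM VARIABLES AND THE EXCESS RISK OF THE NEAREST NEIGHBOR ESTIMATOR

Claude

*Autonomous unpublished manuscript*

*Abstract.* Extended negatively dependent (END) errors may be positively correlated. We determine how much this can add to the integrated variance of the nearest neighbor regression estimator. For END variables with constant $M$ and finite variances, the cubes of the relative excess variances of sums over disjoint blocks add up to at most $CM^2\log M$, and the exponent $3$ is best possible. Consider $k$ neighbors among $n$ equispaced points, with $k$ and $n/k$ large and $M>1$ fixed. For standardized errors with a bounded moment of some order above four, the worst integrated variance is $(1+\Delta)/k$, where $\Delta$ has exact order $\min\{(k/n)^{1/3},k/\sqrt n\}$. Finite variances suffice when $k\ge n^{1/4}$. For bounded errors we also find the exact order in $M$, for $1\le\log M\le n/k$.

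*Mathematics subject classification (2020):* 62G08, 62G20, 60E15.

*Keywords and phrases:* Nonparametric regression model, END random variables, nearest neighbor estimator, variance inequality.

## 1. Introduction

We study the fixed design model
$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\tag{1.1}$$
with an unknown bounded measurable function $g$ on a compact Euclidean set $A$ and centered errors $\varepsilon_{ni}$. The function is estimated by
$$g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni},\tag{1.2}$$
where the weights are nonrandom.

This estimator goes back to Stone (1977) and Georgiev (1985). Liang and Jing (2005) treated negatively associated errors. Complete consistency was proved for END errors by Wang et al. (2015) and Yang et al. (2018), and for widely orthant dependent (WOD) errors by Wang et al. (2014) and Chen et al. (2023). For weights of size $O(n^{-1/p})$, Wang et al. (2021) lowered the moment condition of Wang et al. (2015) from $E|X|^{2p}<\infty$ to $E|X|^{1+p}<\infty$, where $X$ dominates the errors. They applied this to the estimator with $\lfloor n^{1/p}\rfloor$ nearest neighbors. The two notions involved are the following.

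DEFINITION 1.1. An array $\{X_{ni}\}$ is *stochastically dominated* by $X$ if $\sup_{n,i}P(|X_{ni}|>x)$ is at most a fixed multiple of $P(|X|>x)$ for all $x\ge0$.

DEFINITION 1.2 (Liu, 2009). Random variables $X_1,\dots,X_n$ are *END with constant* $M\ge1$ if, for all real $x_1,\dots,x_n$,
$$P\Big(\bigcap_i\{X_i>x_i\}\Big)\le M\prod_iP(X_i>x_i),\qquad P\Big(\bigcap_i\{X_i\le x_i\}\Big)\le M\prod_iP(X_i\le x_i).$$
Allowing the constant to depend on $n$ gives the WOD class of Wang et al. (2013).

Wang et al. (2021) stress that END accommodates positive correlation. Their theorem uses one constant $M$ for a whole row of errors, although the nearest neighbor estimator reads only a short stretch of the row at each point. Their simulation reports mean square errors, but for negatively associated errors, where $M=1$ and the variance cannot exceed its value under independence. This suggests a question: *how much mean square error can $M>1$ actually add?*

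The Rosenthal-type inequalities of Shen (2011) and Wang et al. (2014) give
$$\operatorname{Var}\Big(\sum_iX_i\Big)\le C(1+M)\sum_i\operatorname{Var}X_i;\tag{1.3}$$
see also Lita da Silva (2019). The bounds known to us are of this kind: they treat one sum at a time and lose a factor depending on $M$. For a single sum such a loss is unavoidable (Remark 3.8).

We show that disjoint sums cannot all suffer this loss, and we quantify the restriction by a sharp cubic inequality. For fixed $M$ and standardized errors, it implies that the integrated variance of the $k$-nearest neighbor estimator exceeds the independent value by a relative amount of at most $O((k/n)^{1/3})$. This order is attained for $M>1$, $k\ge n^{1/4}$ and $n/k$ large. For large $k\le n^{1/4}$, under a bounded moment of order above four, the exact order is $k/\sqrt n$. In the setting of Wang et al. (2021), with a common error variance, this gives the best exponent for every $p>1$, with a change of regime at $p=4$.

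Section 2 contains the lemmas. Section 3 states the results and describes the extremal errors, and Section 4 gives the proofs.

The letters $C,c$ denote absolute positive constants that may change from line to line, and subscripts indicate dependence on parameters. We write $a\asymp b$ when $a/b$ lies between two positive constants. Also, $x^\pm=\max(\pm x,0)$, $I(\cdot)$ is an indicator, and $\log$ is the natural logarithm.

## 2. Preliminaries

In this section $X_1,\dots,X_n$ are END with constant $M$. The first lemma is standard; see Liu (2009) and Chen et al. (2010).

LEMMA 2.1. *Every subfamily is END with constant $M$. If $f_1,\dots,f_n$ are all nondecreasing or all nonincreasing, then the $f_i(X_i)$ are END with constant $M$. If the $f_i$ are also nonnegative, then $E\prod_if_i(X_i)\le M\prod_iEf_i(X_i)$.*

An *upper test* on an index set $B$ is a finite or countable convex combination of products $\prod_{i\in B}f_i(X_i)$, where each $f_i$ is nonnegative and nondecreasing and $Ef_i(X_i)=1$. *Lower tests* are defined with nonincreasing $f_i$. The constant $1$ is a test of both kinds, and every test has mean at most $M$. Put
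$$\eta(B)=\sup_{\Psi\text{ upper}}E\log\Psi+\sup_{\Psi\text{ lower}}E\log\Psi .$$
Both suprema lie in $[0,\log M]$, so $0\le\eta(B)\le M$.

The idea of maximizing $E\log\Psi$ comes from the theory of e-values (Grünwald et al., 2024). For e-values under negative dependence, see Chi et al. (2022).

LEMMA 2.2. *(i) If $B_1,\dots,B_m$ are disjoint, then $\sum_j\eta(B_j)\le2\log M$.*

*(ii) If $\Psi$ is an upper or lower test on $B$ and $0<q\le1/2$, then*
$$E\Psi-1\le\eta(B)/q+qE(\Psi-1)^2.\tag{2.1}$$

*Proof.* A product of upper tests $\Psi_j$ on disjoint sets is an upper test. Jensen's inequality therefore gives $\sum_jE\log\Psi_j\le\log M$. The same holds for lower tests, which proves (i). For (ii), note that $1+q(\Psi-1)$ is a test and that $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. □

LEMMA 2.3. *Let $Z_1,\dots,Z_n$ be centered and END with constant $M$, with $\sum_iEZ_i^2\le v\le4$. Put $e_l(Z)=\sum_{i_1<\dots<i_l}Z_{i_1}\cdots Z_{i_l}$. Then*
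$$\sum_{l\ge2}E|e_l(Z)|\le CMv,\qquad\sum_{l\ge4}E|e_l(Z)|\le CMv^2.$$

*Proof.* For an index set $G$, let $S_G=\sum_{i\in G}Z_i$ and $v_G=\sum_{i\in G}EZ_i^2$. If $v_G>0$, put $z_i=Z_i/\sqrt{v_G}$. Since $z=\min(z,1)+(z-1)^+$,
$$\Big(\sum_{i\in G}z_i\Big)^+\le\prod_{i\in G}e^{\min(z_i,1)}+\prod_{i\in G}\max(z_i,1).$$
For all real $z$ we have
$$e^{2\min(z,1)}\le1+2z+5z^2,\qquad\max(z,1)^2\le1+z^2.\tag{2.2}$$
Hence $(S_G^+)^2\le Cv_G\Psi_G$ for some upper test $\Psi_G$ on $G$. In the same way, $(S_G^-)^2$ is at most $Cv_G$ times a lower test. Both bounds are trivial if $v_G=0$.

For disjoint $G_1,\dots,G_l$, the Cauchy–Schwarz and arithmetic–geometric mean inequalities now give
$$E\prod_{j=1}^l|S_{G_j}|=\sum_{J\subset\{1,\dots,l\}}E\Big[\prod_{j\in J}S_{G_j}^+\prod_{j\notin J}S_{G_j}^-\Big]\le2^lM\prod_{j=1}^l(Cv_{G_j})^{1/2}\le M(Cv/l)^{l/2}.$$
Assign each index independently and uniformly to one of $G_1,\dots,G_l$. This is a usual device in decoupling (de la Peña and Giné, 1999). The average of $\prod_jS_{G_j}$ over all assignments is $l!\,l^{-l}e_l(Z)$. Since $l^l/l!\le e^l$, we get $E|e_l(Z)|\le M(Cv/l)^{l/2}$. Summing over $l$ proves the lemma. □

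LEMMA 2.4. *Let $\eta=\eta(\{1,2\})$.*

*(i) If $r>4$ and $E|X_i|^r\le K$ for $i=1,2$, then $\operatorname{Cov}(X_1,X_2)\le C_{r,K}\sqrt{M\eta}$.*

*(ii) If $EX_i=0$ and $|X_i|\le K$ for $i=1,2$, then $\operatorname{Cov}(X_1,X_2)\le7K^2\sqrt\eta$.*

*Proof.* We assume $\eta>0$. When $\eta=0$, let $q\downarrow0$ in the same arguments.

(i) Put $\beta=P(X_1>x)P(X_2>y)$, $\beta'=P(X_1\le x)P(X_2\le y)$ and
$$H(x,y)=P(X_1>x,X_2>y)-\beta=P(X_1\le x,X_2\le y)-\beta'.$$
Suppose $H(x,y)>0$. The upper test $\Psi=I(X_1>x,X_2>y)/\beta$ has mean $1+H/\beta$, and $E(\Psi-1)^2\le E\Psi^2\le M/\beta$. Taking $q=\frac12\sqrt{\eta\beta/M}$ in (2.1) gives $H\le3\sqrt{M\eta\beta}$. The corresponding lower test gives $H\le3\sqrt{M\eta\beta'}$.

By Markov's inequality, $\min(\beta,\beta')\le\min\{1,K\max(|x|,|y|)^{-r}\}$. The square root of this bound is integrable over $\mathbb R^2$ because $r>4$. Now use Hoeffding's formula $\operatorname{Cov}(X_1,X_2)=\iint H$ (Lehmann, 1966).

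(ii) The bound is trivial if $\eta>1$. Otherwise apply (2.1) to $\Psi=(1+X_1/K)(1+X_2/K)\in[0,4]$ with $q=\sqrt\eta/2$. □

## 3. Main results and an example

### 3.1. Main results

The *relative excess variance* of an index set $B$ is
$$\delta(B)=\Big(\frac{\operatorname{Var}(\sum_{i\in B}X_i)}{\sum_{i\in B}\operatorname{Var}X_i}-1\Big)^+ ,$$
with $\delta(B)=0$ if the denominator vanishes.

THEOREM 3.1. *Let $X_1,\dots,X_n$ be END with constant $M$ and finite variances, and let $B_1,\dots,B_m$ be disjoint index sets. Then*
$$\sum_{j=1}^m\delta(B_j)^3\le CM^2\log M.\tag{3.1}$$
*If in addition $|X_i-EX_i|\le K\sqrt{\operatorname{Var}X_i}$ for all $i$ and some $K\ge1$, then*
$$\sum_{j=1}^m\min\{\delta(B_j)^3,\delta(B_j)\}\le C_K\log M.\tag{3.2}$$

REMARK 3.2. Applied block by block, (1.3) gives a bound that grows linearly in $m$. The bounds above depend on neither $m$ nor $n$. Section 3.2 shows that the exponent $3$ cannot be lowered for any $M>1$.

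Without boundedness, the right side of (3.1) cannot be logarithmic in $M$. Let $J$ be uniform on $\{1,\dots,m\}$, $m\ge3$, and put $X_{2j-1}=X_{2j}=I(J=j)$. The ratios of orthant probabilities to products of marginals are at most $m$ for upper orthants and at most $e$ for lower ones. So we may take $M=m$, while each of the $m$ pairs has $\delta=1$. We do not determine the best power of $M$ in (3.1).

We turn to the estimator (1.2). Let $\mu$ be a probability measure on $A$ and put $B_n(x)=\{i:W_{ni}(x)\ne0\}$. We assume:

$(H_1)$ the functions $W_{ni}$ are measurable and nonnegative;

$(H_2)$ $\mu\{y:B_n(y)\cap B_n(x)\ne\emptyset\}\le\rho_n$ for every $x\in A$.

Let $\delta_n(x)$ be the relative excess variance of $\sum_iW_{ni}(x)\varepsilon_{ni}$. It compares $\operatorname{Var}g_n(x)$ with its value under independence.

THEOREM 3.3. *Let $\varepsilon_{n1},\dots,\varepsilon_{nn}$ be centered and END with constant $M$, with finite variances. Under $(H_1)$ and $(H_2)$,*
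$$\int\delta_n^3\,d\mu\le C\rho_nM^2\log M.$$
*If also $|\varepsilon_{ni}|\le K\sqrt{\operatorname{Var}\varepsilon_{ni}}$ for all $i$ and some $K\ge1$, then $\int\min(\delta_n^3,\delta_n)\,d\mu\le C_K\rho_n\log M$.*

From now on $A=[0,1]$ and $x_{ni}=i/n$. The estimator $g_n(x)$ is the average of the $Y_{ni}$ at the $k$ design points nearest to $x$, with ties going to the smaller index. For errors with mean zero and variance one, put
$$\Delta=k\int_0^1\operatorname{Var}g_n(x)\,dx-1 .$$
The bias does not depend on the law of the errors. Hence $\Delta/k$ is exactly the mean integrated squared error minus its value under independence.

THEOREM 3.4. *There is an absolute constant $k_0$ such that the following holds for $k_0\le k\le n/k_0$ and $M>1$. All suprema are over rows of errors that are END with constant $M$ and have mean zero and variance one.*

*(i) With no further assumption, $\sup\Delta\le C(M^2\log M)^{1/3}(k/n)^{1/3}$.*

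*(ii) Fix $r>4$ and $K\ge1$. Over rows with $\max_iE|\varepsilon_{ni}|^r\le K$,*
$$\sup\Delta\asymp\min\Big\{\Big(\frac kn\Big)^{1/3},\ \frac k{\sqrt n}\Big\},$$
*with constants depending only on $M,r,K$. If $k\ge n^{1/4}$, the moment restriction can be dropped.*

*(iii) Fix $K\ge1$ and let $1\le\log M\le n/k$. Over rows with $\max_i|\varepsilon_{ni}|\le K$,*
$$\sup\Delta\asymp\min\Big\{\Big(\frac{k\log M}n\Big)^{1/3},\ k\sqrt{\frac{\log M}n}\Big\},$$
*with constants depending only on $K$.*

*The lower bounds in (ii) and (iii) are attained by errors with values $\pm1$. For these errors they hold for $k\operatorname{Var}g_n(x)-1$ at every $x$.*

The next result is in the setting of Corollary 3.3 of Wang et al. (2021).

COROLLARY 3.5. *Let $p>1$, $M>1$ and $k_n=\lfloor n^{1/p}\rfloor$. Suppose that each row of errors is END with constant $M$, and that all errors have mean zero and variance $\sigma^2>0$. Suppose also that they are stochastically dominated by $X$ with $E|X|^{1+p}<\infty$. Then*
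$$\int_0^1E(g_n(x)-g(x))^2dx\le\int_0^1(Eg_n(x)-g(x))^2dx+\frac{\sigma^2}{k_n}\big(1+O(n^{-\gamma(p)})\big),$$
*where*
$$\gamma(p)=\frac{p-1}{3p}\quad(1<p\le4),\qquad\gamma(p)=\frac{p-2}{2p}\quad(p\ge4).$$
*For no $p>1$ and $M>1$ can $O$ be replaced by $o$ for all such arrays.*

REMARK 3.6. Part (iii) covers bounded WOD errors with row constants $M_n$. Suppose $k_n\to\infty$ and $k_n/n\to0$. Since the supremum is nondecreasing in $M$, it tends to zero if and only if $\log M_n=o(n/k_n)$.

### 3.2. An extremal example

For integers $N\ge1$ and $|D|\le N$ of the same parity, let $\nu_D$ be the uniform distribution on the vectors in $\{-1,1\}^N$ with sum $D$.

Take an even $d\ge6$, $N=d^2$, $m\ge4$ and $1\le u\le m/4$. Put
$$\lambda=\sqrt{u/m},\qquad\theta=c_0\min\{\lambda^{2/3},\lambda d\},$$
where $c_0\in(0,1/2)$ is a small absolute constant. Let $\tau_1,\dots,\tau_m$ be independent symmetric signs, conditioned on $|\sum_j\tau_j|\le\sqrt{2m}$. Given these signs, generate $m$ independent blocks of length $N$, the $j$th with law
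$$(1-\theta)\nu_{\tau_jd}+\theta\nu_{2\tau_jd}.$$
The joint law is invariant under a global change of sign, so every entry is a symmetric sign.

PROPOSITION 3.7. *If $c_0$ is small enough, these $mN$ variables are END with constant $e^{4u}$. Two distinct entries in the same block have covariance $3\theta/(N-1)$. Two entries in different blocks have covariance at least $-9/(4N(m-1))$.*

For $1<M<e^4$, take $u=1$ and mix this law with that of independent signs, giving it weight
$$\pi=(M-1)/(e^4-1).\tag{3.3}$$
The mixture is END with constant $M$, and all covariances between distinct entries are multiplied by $\pi$.

In particular, fix $M>1$ and take $u=1$ and $d\ge m$. Each of the $m$ blocks then has $\delta\ge c_Mm^{-1/3}$. Thus $\sum_j\delta(B_j)^\alpha$ is unbounded for every $\alpha<3$.

REMARK 3.8. Integration over $x$ is essential in Theorem 3.4. Fix $x$ and take $N=k$. Give the errors in $B_n(x)$ the law $(\nu_D+\nu_{-D})/2$, and let the other errors be independent signs. By (4.5) below, the row is END with constant $\exp(D^2/k)$, while $k\operatorname{Var}g_n(x)=D^2/k$. So at one point the variance can be multiplied by nearly $\log M$ when $k$ is large.

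## 4. Proofs of main results

*Proof of (3.1).* By Lemma 2.2(i), it suffices to show that $\delta(B)^3\le CM^2\eta$ for one set $B$, where $\eta=\eta(B)$. All indices below range over $B$. We may assume that $EX_i=0$ and $\sum_iEX_i^2=1$.

Fix $0<t\le1/2$ and put $a=1/(2t)$. Define
$$U_i=(X_i-a)^+,\qquad V_i=(-X_i-a)^+,\qquad R_i=U_i-V_i-E(U_i-V_i),\qquad T_i=X_i-R_i.$$
Then $T_i$ is $X_i$ clipped to $[-a,a]$ and centered. It is nondecreasing in $X_i$, and it satisfies $|tT_i|\le1$ and $ET_i^2\le EX_i^2$. Since $U_i+V_i\le tX_i^2$, we also have $\sum_iE(U_i+V_i)\le t$.

Write $\operatorname{Var}(\sum_iX_i)-1=I_1+2I_2+2I_3+I_4$, where
$$I_1=\sum_{i\ne j}ET_iT_j,\quad I_2=\sum_{i\ne j}EU_iT_j,\quad I_3=-\sum_{i\ne j}EV_iT_j,\quad I_4=\sum_{i\ne j}ER_iR_j.$$
We show that each term is at most $C(\eta t^{-4}+Mt^2)$.

For $I_1$, use the upper test $\Psi_+=\prod_i(1+tT_i)$ and the lower test $\Psi_-=\prod_i(1-tT_i)$. Expand them in elementary symmetric polynomials. The odd terms cancel in the sum, so Lemma 2.3 with $v=t^2$ gives
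$$E\Psi_++E\Psi_--2\ge t^2I_1-CMt^4,\qquad E\Psi_\pm\ge1-CMt^2.\tag{4.1}$$
Next, $\Psi_\pm^2=\prod_ib_i\prod_i(1+Z_i)$, where $b_i=1+t^2ET_i^2$ and $Z_i=(1\pm tT_i)^2/b_i-1$. The map $y\mapsto(1\pm y)^2$ is monotone and $4$-Lipschitz on $[-1,1]$. Hence the $Z_i$ are centered and END with constant $M$, and $\sum_iEZ_i^2\le16t^2$. Lemma 2.3 yields
$$E\Psi_\pm^2\le e^{t^2}(1+CMt^2).$$
Together with (4.1), this shows that $E(\Psi_\pm-1)^2\le CMt^2$. Apply (2.1) to both tests with $q=t^2$, and use (4.1) again. The result is $I_1\le2\eta t^{-4}+CMt^2$.

For $I_2$, let $\beta=\sum_iEU_i\le t$ and consider the upper test
$$\Psi=1-\frac\beta t+\frac1t\sum_iU_i\prod_{j\ne i}\frac{e^{tT_j}}{Ee^{tT_j}}.$$
Since $e^y\le1+y+y^2$ for $y\le1$, we have $1\le\prod_{j\ne i}Ee^{tT_j}\le e^{t^2}$. Using $e^y\ge1+y$, we obtain
$$E\Psi-1\ge\frac{e^{-t^2}(\beta+tI_2)-\beta}t\ge e^{-t^2}I_2-t^2.\tag{4.2}$$
If $U_i>0$, then $T_i\ge0$. Therefore $|\Psi-1|\le1+t^{-1}\sum_iU_i\exp(t\sum_jT_j)$. Expand the square and apply Lemma 2.1 to each term. By (2.2) and the bound $e^{2tT_i}\le e^2$,
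$$E\Big[\Big(\sum_iU_i\Big)^2e^{2t\sum_jT_j}\Big]\le Me^{4+5t^2}\Big(\sum_iEU_i^2+\beta^2\Big)\le CM.$$
Thus $E(\Psi-1)^2\le CMt^{-2}$. Now (2.1) with $q=t^4$ and (4.2) give $I_2\le C(\eta t^{-4}+Mt^2)$. The same argument applied to the variables $-X_i$ bounds $I_3$.

Finally, for $i\ne j$,
$$ER_iR_j\le EU_iU_j+EV_iV_j-E(U_i-V_i)E(U_j-V_j).$$
Lemma 2.1 therefore gives $I_4\le(M+1)t^2$.

We have proved that $\delta(B)\le C(\eta t^{-4}+Mt^2)$ for all $0<t\le1/2$. If $\eta=0$, let $t\downarrow0$. Otherwise take $t=\frac12(\eta/M)^{1/6}$, which gives $\delta(B)^3\le CM^2\eta$. □

*Proof of (3.2).* Keep the same normalization, and put $S=\sum_iX_i$ and $\Lambda(y)=\sum_i\log Ee^{yX_i}$. Hoeffding's lemma (Hoeffding, 1963) gives $0\le\Lambda(y)\le K^2y^2/2$.

Let $0<t\le t_0$, where $t_0\le1/2$ is sufficiently small in terms of $K$. Put
$$h=\frac{\Lambda(t)+\Lambda(-t)}2,\qquad\kappa=\frac{\Lambda(t)-\Lambda(-t)}{2t}.$$
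Then $|\kappa|\le K^2t/4$. For an independent copy $X_i'$ of $X_i$,
$$Ee^{tX_i}Ee^{-tX_i}=E\cosh\big(t(X_i-X_i')\big)\le1+(t^2+C_Kt^4)EX_i^2.$$
Hence $0\le2h\le t^2+C_Kt^4$.

With $q=t^2$, consider the tests
$$\Phi_\pm=1-q+qe^{\pm tS-\Lambda(\pm t)}=1-q+qe^{\pm t(S-\kappa)-h}.$$
We have $2\cosh y\ge2+y^2$ and $e^{-qh}\le1-q+qe^{-h}\le1$. It follows that
$$\Phi_+\Phi_-\ge e^{-2qh}\big(1+\omega(S-\kappa)^2\big),\qquad\omega=t^4(1-t^2)e^{-h}.$$
Here $t^4(1-C_Kt^2)\le\omega\le t^4$. On the event $F=\{|S|\le6K^2/t\}$ we have $\omega(S-\kappa)^2\le C_Kt^2$. Taking logarithms and expectations gives
$$\eta\ge-t^4-C_Kt^6+t^4(1-C_Kt^2)E(S-\kappa)^2I(F).$$
Consequently,
$$E(S-\kappa)^2I(F)\le1+C_Kt^2+2\eta t^{-4}.\tag{4.3}$$

Outside $F$ we use the upper test $\Psi=\sum_{j\ge1}2^{-j}e^{jS-\Lambda(j)}$. If $S\ge4K^2$, the term with $j=\lfloor S/K^2\rfloor$ shows that $\log\Psi\ge S^2/(8K^2)$. Thus $\log(1-t^2+t^2\Psi)$ is at least $S^2/(16K^2)$ when $S>6K^2/t$, and it is always at least $-2t^2$. Its mean is at most $\eta$. Arguing in the same way for $-S$, we get
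$$E(S-\kappa)^2I(F^c)\le4ES^2I(F^c)\le C_K(\eta+t^2).\tag{4.4}$$

Since $ES^2\le E(S-\kappa)^2$, (4.3) and (4.4) give $\delta(B)\le C_K(t^2+\eta t^{-4})$. Take $t=\min(t_0,\eta^{1/6})$, or let $t\downarrow0$ if $\eta=0$. Then $\delta(B)\le C_K(\eta^{1/3}+\eta)$, so $\min\{\delta(B)^3,\delta(B)\}\le C_K\eta$. Lemma 2.2(i) completes the proof. □

*Proof of Theorem 3.3.* Let $f=\delta_n^3$ or $f=\min(\delta_n^3,\delta_n)$. This function is bounded, because $\delta_n\le n-1$. Start with $A_1=\{x:B_n(x)\ne\emptyset\}$, outside which $f=0$.

As long as $A_j$ is nonempty, choose $y_j\in A_j$ with $f(y_j)\ge\frac12\sup_{A_j}f$. Obtain $A_{j+1}$ by deleting from $A_j$ all $y$ such that $B_n(y)$ meets $B_n(y_j)$. The sets $B_n(y_j)$ are disjoint and nonempty, so the process ends after at most $n$ steps. By $(H_2)$,
$$\int f\,d\mu\le2\rho_n\sum_jf(y_j).$$
By $(H_1)$ and Lemma 2.1, the variables $W_{ni}(y_j)\varepsilon_{ni}$, for $i\in B_n(y_j)$ and all $j$, form one END family with constant $M$. Theorem 3.1 now bounds the last sum. □

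*Proof of Proposition 3.7.* For $0\le s\le N$, let $\phi_D(s)$ be the $\nu_D$-mean of $\prod_{i\le s}(1+\varepsilon_i)$. Sampling without replacement gives
$$\phi_D(s)=\prod_{i=0}^{s-1}\Big(1+\frac{D-i}{N-i}\Big)^+.$$
Each factor is at most $1+D/N$, and it is at most $1$ when $i\ge D$. Hence, for all admissible $N$ and $D$,
$$\phi_D(s)\le\min\{e^{sD/N},e^{D^2/N}\}.\tag{4.5}$$

Now let $N=d^2$ and $t=s/d$. Put
$$a_s=\frac{\phi_d(s)+\phi_{-d}(s)}2,\qquad b_s=\frac{\phi_d(s)-\phi_{-d}(s)}2,$$
and define $a_s',b_s'$ in the same way with $2d$ in place of $d$. Then $0\le b_s\le a_s$ and $b_s'\ge0$. By (4.5),
$$a_s'\le\min\{\cosh2t,e^4\}\le1+C\min(1,t^2).\tag{4.6}$$
For $s\le d$ we have $\phi_d(s)\ge1$ and $\phi_{-d}(s)\le e^{-t}$. Therefore $a_s\ge1/2$ and $b_s\ge t/4$ in this range.

For $s<N$ we have $(N-s)\phi_{\pm d}(s+1)=(N\pm d-2s)\phi_{\pm d}(s)$. Put $w_s=sa_s-db_s$. Using $d^2=N$, we obtain
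$$(N-s)(a_s-a_{s+1})=w_s,\qquad(N-s)w_{s+1}=s(s-1)a_s+(N-3s-1)w_s.$$
Since $w_0=0$, induction shows that $w_s\ge0$ and
$$w_{s+1}\ge\binom s2\frac1N+\Big(1-\frac3d\Big)w_s\qquad(s<d).$$
As $(1-3/d)^d\ge2^{-6}$, this gives $w_s\ge2^{-6}\binom s3/N$ for $s\le d$. For $s\ge d$ we have $w_s\ge d(a_s-b_s)\ge0$. Thus $a_s$ is nonincreasing, starting from $a_0=1$, and
$$1-a_s\ge2^{-6}\binom s4N^{-2}\ge2^{-14}t^4\qquad(4\le s\le d).$$

We can now bound $G_s=1-a_s+\lambda b_s$ from below.

- For $s\le3$, $G_s\ge\lambda t/4\ge\lambda dt^2/12$.
- For $4\le s\le d$, $G_s\ge2^{-14}(t^4+\lambda t)\ge2^{-14}\lambda^{2/3}t^2$.
- For $s>d$, $G_s\ge1-a_d\ge2^{-14}$.

In every case $G_s\ge2^{-14}\min\{\lambda^{2/3},\lambda d\}\min(1,t^2)$. By (4.6), a small enough $c_0$ ensures that $\theta(a_s'-1)\le(1-\theta)G_s$ for all $s$. Writing $\psi_{\pm1}=(1-\theta)\phi_{\pm d}+\theta\phi_{\pm2d}$, we conclude that
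$$\frac{1-\lambda}2\psi_1(s)+\frac{1+\lambda}2\psi_{-1}(s)=(1-\theta)(a_s-\lambda b_s)+\theta(a_s'-\lambda b_s')\le1.\tag{4.7}$$

Let $J$ be an index set with $s_j$ elements in block $j$, and let $E_0$ denote expectation for unconditioned signs $\tau_j$. The conditioning event has probability at least $1/2$, by Chebyshev's inequality. Since $\lambda\le1/2$, on that event
$$\prod_j(1-\lambda\tau_j)\ge\exp(-\lambda\sqrt{2m}-m\lambda^2)=\exp(-\sqrt{2u}-u).$$
Hence, by (4.7),
$$2^{|J|}P(\varepsilon_i=1\text{ for all }i\in J)=E\prod_j\psi_{\tau_j}(s_j)\le2e^{\sqrt{2u}+u}\prod_jE_0\big[(1-\lambda\tau_j)\psi_{\tau_j}(s_j)\big]\le e^{4u}.$$
Every nonempty upper orthant event has this form. The lower orthant inequalities follow by symmetry.

It remains to compute the covariances. Each block is exchangeable and its sum has second moment $N(1+3\theta)$. This gives the covariance within a block. Given the signs, an entry of block $j$ has mean $\tau_j(1+\theta)/d$. Also $E\tau_1\tau_2\ge-1/(m-1)$, because $E(\sum_j\tau_j)^2\ge0$. As $\theta\le1/2$, the bound between blocks follows. □

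*Proof of Theorem 3.4.* The set $B_n(x)$ consists of $k$ consecutive indices, and $i\in B_n(x)$ implies $|x-i/n|\le k/n$. So $(H_2)$ holds for Lebesgue measure with $\rho_n=4k/n$.

We begin with the upper bounds. Since $\Delta\le\int\delta_n$, Theorem 3.3 and Hölder's inequality prove (i). For bounded errors, splitting the integral according to whether $\delta_n\le1$ gives
$$\Delta\le C_K\{(k\log M/n)^{1/3}+k\log M/n\}.$$
This yields the first upper bound in (iii).

For a fixed lag $h\ge1$, the pairs $\{i,i+h\}$ split into two families of disjoint pairs, according to the parity of $\lfloor i/h\rfloor$. Lemma 2.2(i) gives $\sum_i\eta(\{i,i+h\})\le4\log M$. By Lemma 2.4 and the Cauchy–Schwarz inequality,
$$\sum_i\operatorname{Cov}(\varepsilon_{ni},\varepsilon_{n,i+h})^+\le Q\sqrt{n\log M},$$
where $Q=C_{r,K}\sqrt M$ in (ii) and $Q=C_K$ in (iii). A given pair lies in $B_n(x)$ for a set of $x$ of measure at most $2k/n$. Therefore
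$$\Delta\le\frac2k\cdot\frac{2k}n\sum_{h=1}^{k-1}\sum_i\operatorname{Cov}(\varepsilon_{ni},\varepsilon_{n,i+h})^+\le4Qk\sqrt{\frac{\log M}n}.$$
This completes the upper bounds. For $k\ge n^{1/4}$ the minimum in (ii) equals $(k/n)^{1/3}$, so (i) suffices there.

For the lower bounds, let $d$ be the largest even integer with $N=d^2\le k/3$, and put $m=\lfloor n/N\rfloor$. If $k_0\ge108$, then
$$d\ge6,\qquad k/6\le N\le k/3,\qquad n/k\le m\le6n/k.$$
For $1\le u\le m/4$, take the first $mN$ errors from Proposition 3.7, and let the remaining errors be independent signs. This row is END with constant $e^{4u}$. Every $B_n(x)$ contains a whole block, so
$$k\operatorname{Var}g_n(x)-1\ge\frac{3\theta N}k-\frac{9k}{4N(m-1)}\ge\frac\theta2-\frac{27}m.$$
We have $\theta\ge c_0m^{-1/2}$ and $m\ge k_0$. Hence, if $k_0$ is large enough, then for every $x$,
$$k\operatorname{Var}g_n(x)-1\ge\frac\theta4\ge c\min\Big\{\Big(\frac{uk}n\Big)^{1/3},\ k\sqrt{\frac un}\Big\}.$$

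For (ii), take $u=1$, and use the mixture (3.3) if $M<e^4$. For (iii), take $u=\frac14\log M\le m/4$ if $\log M\ge4$. If $1\le\log M<4$, take $u=1$ and use (3.3), whose weight is then at least $(e-1)/(e^4-1)$. □

*Proof of Corollary 3.5.* Divide the errors by $\sigma$ and split the risk into squared bias and variance. For $p\le4$, apply Theorem 3.4(i). For $p>4$, stochastic domination gives $\sup_{n,i}E|\varepsilon_{ni}|^{1+p}<\infty$, so Theorem 3.4(ii) applies with $r=1+p$. In both cases
$$\min\{(k_n/n)^{1/3},k_n/\sqrt n\}\asymp n^{-\gamma(p)}.$$
The extremal errors of Theorem 3.4, multiplied by $\sigma$, satisfy all the hypotheses and attain this order. □

## References

[1] X. Chen, X. Tao, X. Wang, *Complete f-moment convergence for weighted sums of WOD arrays with statistical applications*, Kybernetika, 59, 1–27, 2023.

[2] Y. Chen, A. Chen, K. W. Ng, *The strong law of large numbers for extended negatively dependent random variables*, Journal of Applied Probability, 47, 908–922, 2010.

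[3] Z. Chi, A. Ramdas, R. Wang, *Multiple testing under negative dependence*, arXiv:2212.09706, 2022.

[4] V. H. de la Peña, E. Giné, *Decoupling: From Dependence to Independence*, Springer, New York, 1999.

[5] A. A. Georgiev, *Local properties of function fitting estimates with applications to system identification*, in: Mathematical Statistics and Applications, Volume B, Reidel, Dordrecht, 141–151, 1985.

[6] P. Grünwald, R. de Heide, W. Koolen, *Safe testing*, Journal of the Royal Statistical Society, Series B, 86, 1091–1128, 2024.

[7] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, Journal of the American Statistical Association, 58, 13–30, 1963.

[8] E. L. Lehmann, *Some concepts of dependence*, The Annals of Mathematical Statistics, 37, 1137–1153, 1966.

[9] H. Y. Liang, B. Y. Jing, *Asymptotic properties for estimates of nonparametric regression models based on negatively associated sequences*, Journal of Multivariate Analysis, 95, 227–245, 2005.

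[10] J. Lita da Silva, *On the convergence of series of moments for row sums of random variables*, arXiv:1901.06147, 2019.

[11] L. Liu, *Precise large deviations for dependent random variables with heavy tails*, Statistics and Probability Letters, 79, 1290–1298, 2009.

[12] A. T. Shen, *Probability inequalities for END sequence and their applications*, Journal of Inequalities and Applications, 2011, Article 98, 2011.

[13] C. J. Stone, *Consistent nonparametric regression*, The Annals of Statistics, 5, 595–645, 1977.

[14] H. Wang, Y. Fang, L. Chen, M. Xi, X. Wang, *A note on the complete consistency for the weighted linear estimator of nonparametric regression models*, Journal of Mathematical Inequalities, 15, 725–737, 2021.

[15] K. Wang, Y. Wang, Q. Gao, *Uniform asymptotics for the finite-time ruin probability of a dependent risk model with a constant interest rate*, Methodology and Computing in Applied Probability, 15, 109–124, 2013.

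[16] X. J. Wang, C. Xu, T.-C. Hu, A. Volodin, S. H. Hu, *On complete convergence for widely orthant-dependent random variables and its applications in nonparametric regression models*, TEST, 23, 607–629, 2014.

[17] X. J. Wang, L. L. Zheng, C. Xu, S. H. Hu, *Complete consistency for the estimator of nonparametric regression models based on extended negatively dependent errors*, Statistics, 49, 396–407, 2015.

[18] W. Z. Yang, H. Y. Xu, L. Chen, S. H. Hu, *Complete consistency of estimators for regression models based on extended negatively dependent errors*, Statistical Papers, 59, 449–465, 2018.
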